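\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\BF}{\mathcal{B}_F}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}
\let\hat\widehat
\let\tilde\widetilde

\title{Exact Confidence Bands for Functional Summaries\\ of Persistence Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sample of persistence diagrams is often analyzed by turning each diagram into a function and drawing a bootstrap band around the average. Berry, Chen, Cisewski-Kehe and Fasy showed that this band has coverage error $o(1)$ under a uniform entropy condition, and noted the rate $n^{-1/8}$ for polynomial covering numbers. Recent Gaussian approximations reach $n^{-1/2}$ up to logarithms, an order that the bootstrap band cannot beat in the worst case. We show that a random change of the band, of size $o_P(n^{-1/2})$, removes this barrier. Under the same entropy condition, the coverage error becomes smaller than every power of $n$. For polynomial covering numbers it is at most $\exp(-n^c)$. For univariate Lipschitz or monotone summaries, and for smooth multivariate ones, it is \emph{exactly zero} for every population and every $n\geq3$. Nothing is assumed about the covariance. The main tool is an exact pivot for the mean of a bounded random vector of any dimension.
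\end{abstract}

\section{Introduction}

Persistent homology records the components, loops and voids of a dataset in a persistence diagram. Diagrams are hard to average, so they are usually converted into functions, such as landscapes, silhouettes or intensities. Berry et al.\ \cite{berry} treat these \emph{functional summaries} in one framework. Their main inferential result, Proposition~3 of that paper, says that the bootstrap gives an asymptotically valid confidence band for the population mean summary. In this article we ask how close to its nominal level a band of that size can be.

\paragraph{Example: A Loop That May Be Absent.}
Suppose that each image in a study shows either one loop of a fixed size or no loop at all. Each landscape is then a fixed tent or the zero function, and a band for the mean is an interval for a binomial proportion. The coverage of the bootstrap interval jumps by amounts of order $n^{-1/2}$ as the proportion varies. A sharper analysis of the bootstrap cannot remove these jumps, but randomizing the interval does \cite{stevens}. Our aim is to do the same when the parameter is a function and the population is arbitrary.

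\paragraph{Main Contributions.}
First, we construct from bounded random vectors with mean $\mu$ a scalar $A>0$ and a vector $V$ such that $V-A\mu$ has a known law (Proposition~\ref{prop:pivot}). We then use this pivot to build a band whose envelopes are within $o_P(n^{-1/2})$ of the bootstrap envelopes. Our main result, Proposition~\ref{prop:main}, gives the following two-sided coverage errors, uniformly over all populations.
\begin{center}
\begin{tabular}{lcc}
\hline
Bounded summaries with & Berry et al.\ \cite{berry} & This paper\\
\hline
a finite uniform entropy integral & $o(1)$ & $O(n^{-K})$ for every $K$\\
polynomial covering numbers & $O(n^{-1/8})$ & $\exp(-n^c)$\\
univariate Lipschitz or monotone paths & $O(n^{-1/8})$ & $0$\\
\hline
\end{tabular}
\end{center}
Finally, we show that the bootstrap band has to be changed for any of this to hold (Proposition~\ref{prop:lower}).

\section{Functional Summaries and Their Bootstrap Bands}

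We first fix the model and then review what is known about coverage errors.

\subsection{Modeling a sample of summaries}

The summaries $F_1,\dots,F_n$ of the observed diagrams are independent draws from an unknown law $P$ on a known set $\BF$ of functions on a compact set $\T$. Write $\bar F=\E F_1$, $\hat F=n^{-1}\sum_iF_i$ and $\|f\|=\sup_{t\in\T}|f(t)|$. As in \cite{berry}, the summaries are uniformly bounded, and we rescale them so that $\|F\|\leq1$ on $\BF$. For measurability, we assume that there is a countable $\T'\subset\T$ such that each $t\in\T$ has a sequence $t_j\in\T'$ with $F(t_j)\to F(t)$ for all $F\in\BF$.

For a law $Q$ on $\BF$, let $\rho_Q(s,t)^2=\int(F(s)-F(t))^2\,dQ$. Let $N(\delta)$ be the supremum, over finitely supported $Q$, of the number of closed $L_2(Q)$ balls of radius $\delta$ needed to cover the maps $F\mapsto F(t)$, $t\in\T$. Put $J(\delta)=\int_0^\delta\sqrt{1+\log N(x)}\,dx$. We consider four conditions.
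\begin{itemize}
\item[(E)] $J(1)<\infty$.
\item[(V)] $N(\delta)\leq C\delta^{-\nu}$ for some $C,\nu>0$ and all $0<\delta\leq1$.
\item[(L)] $\T$ is a product of $q$ compact subsets of $\R$. For every $F\in\BF$ and nonempty $I\subset\{1,\dots,q\}$, the mixed difference of $F$ between $s_a$ and $t_a$ in the variables $a\in I$, with the others fixed, is at most $L\prod_{a\in I}|s_a-t_a|$ in absolute value.
\item[(M)] $\T$ is an interval, and every $F\in\BF$ is nondecreasing and right-continuous.
\end{itemize}
Conditions (E) and (V) are those of \cite{berry}. For $q=1$, condition (L) says that the summaries are $L$-Lipschitz. Clearly (L) implies (V), and (V) implies (E). Condition (M) also implies (V), because then $\rho_Q(s,t)^2\leq2\,|\int F(s)\,dQ-\int F(t)\,dQ|$.

Fix $\alpha\in(0,1)$. Let $\hat F^*$ be the mean of $n$ draws with replacement from the sample, and let $\hat t_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|\hat F^*-\hat F\|$ given the data. The \emph{bootstrap band}, without Monte Carlo error, has the envelopes
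\[
L_{1-\alpha}=\hat F-\hat t_{1-\alpha},\qquad U_{1-\alpha}=\hat F+\hat t_{1-\alpha}.
\]
Below, the positive constants $c,C$ and the meaning of ``large $n$'' depend only on $\alpha$ and $\BF$. All $O_P$ and $o_P$ statements are uniform in $P$.

\subsection{Review: Coverage Errors}

\subsubsection{Bootstrap Bands}
For landscapes and silhouettes with variance bounded away from zero, Chazal et al.\ \cite{chazal} showed that a multiplier bootstrap band undercovers by at most $O(n^{-1/8}\log^{7/8}n)$. Such bounds rest on Gaussian approximation over high-dimensional rectangles. Up to logarithms, the rate of that approximation under arbitrary correlations was improved to $n^{-1/4}$ in \cite{cckk22}, and recently to $n^{-1/2}$ by Lopes and Masini \cite{lopes} and by Chernozhukov et al.\ \cite{cckk26}. Smaller coverage errors can be obtained from Edgeworth expansions, in fixed dimension \cite{hall} and in high dimension \cite{koike}. These results impose smoothness conditions on the population that exclude the example above.

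\subsubsection{Intervals for a Bounded Mean}
Romano and Wolf \cite{romano} constructed intervals for a bounded scalar mean that have coverage \emph{at least} $1-\alpha$ and the asymptotic width of the normal interval; see \cite{ming,martinez} for recent constructions. The closest earlier result is the randomized interval of \cite{loot}, obtained by leave-one-out testing. It has exact coverage and optimal asymptotic width for a scalar mean.

For a function-valued mean there is a further difficulty. Inverting an exact test gives a set of functions that need not be a band, and enclosing that set in a band loses exactness. We therefore construct a pivot that is affine in the mean.

\section{Randomized Pivots}

Let $X_1,\dots,X_k$, $k\geq3$, take values in a subset of $\R^d$ of $\ell_1$-diameter at most $D$. Fix a positive semidefinite matrix $M$ and a number $\eps\geq4D/\sqrt k$, and put
\[
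h=\frac{D}{\eps\sqrt k}\leq\frac14,\qquad\theta=kh^3 .
\]
Let $\zeta\in\R^d$ have independent standard logistic coordinates, and let $G$ be an independent centered Gaussian vector with covariance $M$. For $u\in[0,1]$, let $f_u$ be the density of $\eps\zeta+\sqrt{1-u^2}\,G$. For a symmetric matrix $E$, write $\|E\|_1=\sum_{j,l}|E_{jl}|$ and define the seminorm
\[
\|E\|_\circ=\sup_{y\in[-1,1]^d}\Big|y^\top Ey-\frac12\sum_jE_{jj}(1-y_j^2)\Big|\ \leq\ \|E\|_1 .
\]

Let $\bar X$ and $S$ be the sample mean and the unbiased sample covariance. Let $\bar X_{-i}$ and $S_{-i}$ be the same statistics without $X_i$. Define
\begin{gather*}
\kappa_i=\eps^{-2}\|S_{-i}-M\|_\circ+3h^2+11\theta,\qquad
g_i(u,v)=e^{-\kappa_iu}f_u\big(v-u\sqrt k\,\bar X_{-i}\big),\\
p(u,v)=-\frac1k\sum_{i=1}^k\big(\partial_u+\sqrt k\,X_i\cdot\nabla_v\big)g_i(u,v),\qquad
p_1(v)=\frac1k\sum_{i=1}^kg_i(1,v).
\end{gather*}

\begin{proposition}[Exact Pivot]\label{prop:pivot}
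For every dataset, the measure with density $p$ on $(0,1)\times\R^d$ and density $p_1$ on $\{1\}\times\R^d$ is a probability measure. Draw $(u,V)$ from it and put $A=u\sqrt k$.
\begin{enumerate}
\item[(i)] If $X_1,\dots,X_k$ are independent with common mean $\mu$, then $V-A\mu$ has density $f_0$.
\item[(ii)] The draw can be coupled with a copy of $\zeta$, independent of the data, so that
\[
A=\sqrt k\quad\text{and}\quad V=\sqrt k\,\bar X+\eps\zeta
\]
with conditional probability at least $\exp(-\eps^{-2}\|S-M\|_\circ-11\theta-3h)$ given the data.
\end{enumerate}
\end{proposition}

All proofs are in Appendix~\ref{sec:proofs}. As $u$ grows from $0$ to $1$, the Gaussian part of the pivot is exchanged for the sampling error of $\bar X$. The exchange is stopped early with a probability that absorbs the difference between the two. Part (i) holds for every $M$. A good choice of $M$ only serves to make early stopping rare.

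Several ingredients are borrowed. Exactness comes from terms of the form $(X_i-\mu)\cdot(\text{a function of the other observations})$. These are Hoeffding's unbiased estimators of zero \cite{hoeffding}; compare the leave-one-out tests of \cite{loot}. Gaussian interpolation with a leave-one-out Taylor expansion is standard in Stein's method. Noise scaled to an $\ell_1$ sensitivity, and its use below on a dyadic tree, come from differential privacy \cite{dwork06,dwork10}.

\section{Methodology}

Split the sample into three consecutive blocks of sizes $m$, $m$ and $k$, where $m=\lfloor n^{2/3}/4\rfloor$ and $k=n-2m$. Then $k\geq3$ whenever $n\geq3$. The first block selects a grid, the second supplies $M$, and the third supplies the pivot. Let $\hat F_m$ be the mean of the first block (zero if $m=0$), and let $\tilde F$ be the mean of the third.

\subsection{Grids}\label{sec:grids}

A \emph{grid} consists of a finite set $\T_0\subset\T$, a map $\pi:\T\to\T_0$ that fixes $\T_0$, and a linear map $f\mapsto X(f)\in\R^d$. It comes with nonrandom numbers $1\leq D\leq\Gamma$ such that
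\begin{equation}\label{eq:grid}
\|X(F)-X(F')\|_1\leq D,\qquad\sum_{j=1}^d\sqrt{\operatorname{Var}_Q\,X(F)_j}\leq\Gamma
\end{equation}
for all $F,F'\in\BF$ and all laws $Q$ on $\BF$. For each $t\in\T_0$, the value $f(t)$ must be the sum of a fixed nonempty set of at most $D$ coordinates of $X(f)$. For $z\in\R^d$, we write $z[t]$ for the same sum of coordinates of $z$. Except under (M), we put
\[
\Phi(z)=\max_{t\in\T_0}|z[t]| .
\]

\paragraph{The grid under (L).}
Rescale each factor of $\T$ into $[0,1)$, adjusting $L$, and let $j_n=\lceil\log_2n\rceil$. First take $q=1$. In each half-open dyadic interval $I$ of level at most $j_n$ that meets $\T$, pick a point $t_I\in\T$. The coordinates of $X(f)$ are $f(t_{[0,1)})$ and the differences $f(t_I)-f(t_{I'})$, where $I'$ is the parent of $I$. Let $\pi t$ be the point picked in the interval of level $j_n$ that contains $t$, and let $\T_0=\pi(\T)$. For $q>1$, apply this construction in each variable.

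Each grid value is a telescoping sum of $(j_n+1)^q$ coordinates. On $\BF$, the coordinate indexed by $I_1\times\dots\times I_q$ is bounded by $\max(1,L)\prod_a2|I_a|$. Thus $d\leq Cn^q$, and \eqref{eq:grid} holds with $D=\Gamma=2\max(1,L)(2j_n+2)^q$.

\paragraph{The grid under (M).}
Put $\gamma=n^{-3/5}$. Let $\T_0=\{t_0<t_1<\cdots\}$ consist of the endpoints of $\T$ and those points $\min\{t:\hat F_m(t)\geq l\gamma\}$, $l\in\mathbb Z$, that exist. Writing $f(t-)$ for a left limit, we have
\begin{equation}\label{eq:cell}
\hat F_m(t_j-)-\hat F_m(t_{j-1})\leq\gamma .
\end{equation}
Let $\pi t$ be the largest grid point not exceeding $t$. The coordinates of $X(f)$ are $f(t_0)$ and the increments of $f$ over all dyadic blocks of the list $t_0,t_1-,t_1,t_2-,t_2,\dots$.

Each value on this list is $f(t_0)$ plus at most one increment from each level, so $z[t_j-]$ is defined as well as $z[t_j]$. For $F\in\BF$, the increments on one level are nonnegative and sum to at most $2$. Thus $d\leq C/\gamma$, and \eqref{eq:grid} holds with $D=C\log n$ and, by the Cauchy--Schwarz inequality, $\Gamma=CD/\sqrt\gamma$. Here we put
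\[
\Phi(z)=\max\Big\{\max_{j\geq0}|z[t_j]|,\ \max_{j\geq1}\big(-z[t_j-]\big)\Big\}.
\]

\paragraph{The grid under (E) or (V).}
Let $\delta_n$ be the smallest $\delta\in\{1,\frac12,\frac14,\dots\}$ with $\delta\geq n^{-1/12}$ and $N(\delta)\leq n^{1/20}$. Let $P_m$ be the empirical law of the first block. Choose greedily a maximal subset $\T_0$ of $\T'$ whose points are more than $2\delta_n$ apart in $\rho_{P_m}$. It has at most $n^{1/20}$ points, and we can choose $\pi$ with $\rho_{P_m}(t,\pi t)\leq2\delta_n$ for all $t\in\T$. Take $X(f)=(f(t))_{t\in\T_0}$ and $D=\Gamma=2n^{1/20}$. With $C_1$ the constant of Lemma~\ref{lem:ep}, define
\[
x_n=\frac{\sqrt{\log n}}{\delta_n},\qquad\tau=\frac{C_1}{\sqrt k}\big(J(\delta_n)+\delta_n\sqrt{x_n}\big).
\]

\subsection{Confidence Bands}

The band is computed in four steps.
\begin{enumerate}
\item {\bf The reference law.} Build the grid. Let $M$ be the unbiased sample covariance of the vectors $X(F_i)$ in the second block, with $M=0$ if $m<2$. Put $\eps=\max\{\Gamma^{1/3}n^{-1/9},\,4D/\sqrt k\}$.
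\item {\bf The critical value.} Let $r$ be the $(1-\alpha)$-quantile of $\Phi(\eps\zeta+G)$.
\item {\bf The draw.} Apply Proposition~\ref{prop:pivot} to the vectors $X(F_i)$ in the third block to obtain $(A,V)$. Put $Y(t)=V[t]/A$ on the grid.
\item {\bf The envelopes.} For $t\in\T_0$, the interval $[\tilde L(t),\tilde U(t)]$ is $Y(t)\pm r/A$. For $t\notin\T_0$, it is
\[
\begin{array}{ll}
Y(\pi t)\pm\big(r/A+L\|t-\pi t\|_1\big)&\text{under (L)},\\[3pt]
\big[\,Y(t_{j-1})-r/A,\ Y(t_j-)+r/A\,\big]&\text{under (M), for }t_{j-1}<t<t_j,\\[3pt]
Y(\pi t)+\tilde F(t)-\tilde F(\pi t)\pm(r/A+\tau)&\text{under (E) or (V)}.
\end{array}
\]
\end{enumerate}

Let $\operatorname{cov}_n(P)$ be the probability, over the sample and the draw, that $\tilde L(t)\leq\bar F(t)\leq\tilde U(t)$ for all $t\in\T$.

\begin{proposition}[Exact Functional Bands]\label{prop:main}
The band has the following coverage.
\begin{enumerate}
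\item[(a)] Under (E), $\sup_P|\operatorname{cov}_n(P)-(1-\alpha)|=O(n^{-K})$ for every $K>0$.
\item[(b)] Under (V), $\sup_P|\operatorname{cov}_n(P)-(1-\alpha)|\leq\exp(-n^c)$ for large $n$.
\item[(c)] Under (L) or (M), $\operatorname{cov}_n(P)=1-\alpha$ for every $P$ and every $n\geq3$.
\end{enumerate}
In each case,
\begin{equation}\label{eq:equiv}
\|\tilde L-L_{1-\alpha}\|+\|\tilde U-U_{1-\alpha}\|=o_P(n^{-1/2}).
\end{equation}
In cases (b) and (c), the left side of \eqref{eq:equiv} is $O_P(n^{-1/2-c})$ for some $c>0$. Under (L), any $c<1/9$ is allowed.
\end{proposition}

Exact coverage alone could be had by tossing a coin to choose between an empty band and an infinite one. The point of the proposition is that it holds together with \eqref{eq:equiv}, so that nothing is lost in position or width to first order. The variance of $F_1(t)$ may vanish on any part of $\T$, as it does for landscapes at the edge of their support.

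\begin{corollary}\label{cor}
Suppose that all birth and death times lie in a known bounded interval, and let $\T$ be an interval or, for a bivariate summary, a rectangle. Then exact coverage and \eqref{eq:equiv} hold for the following summaries, defined as in \cite{berry}:
\begin{enumerate}
\item[(i)] landscapes, and silhouettes with nonnegative weights;
\item[(ii)] generalized landscapes with a fixed bandwidth and a Lipschitz kernel supported on $[-1,1]$;
\item[(iii)] persistence intensities with a fixed bandwidth, a Gaussian kernel and a bounded weight;
\item[(iv)] accumulative persistence functions, if the total persistence has a known bound.
\end{enumerate}
Any fixed number of layers of a landscape or generalized landscape can be covered simultaneously.
\end{corollary}

\subsection{Bands without Randomization}

The next statement records the familiar binomial obstruction from the introduction. It applies in particular to the bootstrap band under (E).

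\begin{proposition}\label{prop:lower}
Suppose that $\BF$ contains two distinct functions. Let $[L_n,U_n]$ be a band that is a nonrandom symmetric function of $F_1,\dots,F_n$, with $\sup_t(U_n(t)-L_n(t))_+=O_P(n^{-1/2})$. Then
\[
\liminf_{n\to\infty}\ \sqrt n\,\sup_P\big|\Pr(L_n\leq\bar F\leq U_n)-(1-\alpha)\big|>0 .
\]
\end{proposition}

\subsection{Two-Sample Test}

The permutation test of \cite{berry} is exact when two populations have the same law. Proposition~\ref{prop:main} gives an exact test of the weaker hypothesis that they have the same mean summary. Take two independent samples of size $n$ that satisfy (L). The functions $(F_{1,i}-F_{2,i})/2$ also satisfy (L). Build the band from them, and reject when it does not contain the zero function. If the means agree, the rejection probability is exactly $\alpha$, however else the populations differ.

\section{Discussion}

The coverage error of the bootstrap band is of order at least $n^{-1/2}$ in the worst case. We have shown that an asymptotically negligible change makes it smaller than every power of $n$ under the hypotheses of \cite{berry}, and removes it for the standard summaries.

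The result has limitations. The construction uses known bounds on the summaries, and some restriction of this kind is unavoidable \cite{bahadur}. Coverage is averaged over the auxiliary draw. The rate in \eqref{eq:equiv} is slow, so at moderate sample sizes the exact band may be much wider than the bootstrap band. We do not know the best rate in \eqref{eq:equiv} for an exact band, or whether exactness is possible under (E) or (V) alone.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[\bf Proof of Proposition~\ref{prop:pivot}]
Write $E:\nabla^2f=\sum_{j,l}E_{jl}\partial_j\partial_lf$.

\medskip\noindent{\bf Derivatives of $f_u$.}
Let $\ell$ be the standard logistic density. With $y=\tanh(x/2)$,
\[
\ell'=-y\ell,\qquad\ell''=\tfrac12(3y^2-1)\ell,\qquad\ell'''=y(2-3y^2)\ell .
\]
All three are bounded by $\ell$ in absolute value. Since $f_1(w)=\prod_j\eps^{-1}\ell(w_j/\eps)$, each partial derivative of $f_1$ of order $a\leq3$ is bounded by $\eps^{-a}f_1$. Also, with $y_j=\tanh(w_j/(2\eps))$,
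\[
\eps^2\,\nabla^2f_1/f_1=yy^\top-\tfrac12\operatorname{diag}(1-y_j^2).
\]
Each $f_u$ is an average of translates of $f_1$. Hence
\begin{equation}\label{eq:der}
|\partial_{j_1}\cdots\partial_{j_a}f_u|\leq\eps^{-a}f_u\quad(a\leq3),\qquad|E:\nabla^2f_u|\leq\eps^{-2}\|E\|_\circ f_u .
\end{equation}
In particular,
\begin{equation}\label{eq:shift}
e^{-h}f_u(w)\leq f_u(w+z)\leq e^hf_u(w)\qquad\text{if }\|z\|_1\leq\eps h .
\end{equation}
The heat equation gives $\partial_uf_u=-uM:\nabla^2f_u$, whether or not $M$ is singular.

\medskip\noindent{\bf Leaving out one observation.}
Put
\[
z_i=\frac{X_i-\bar X_{-i}}{\sqrt k}=\sqrt k\,(\bar X-\bar X_{-i}),\qquad\hat\Sigma=\sum_{i=1}^kz_iz_i^\top=\frac{k}{k-1}S .
\]
Then $\sum_iz_i=0$, $\|z_i\|_1\leq\eps h$ and $\|\hat\Sigma\|_1\leq k\eps^2h^2$.

The matrix $S$ is the average of $\frac12(X_j-X_l)(X_j-X_l)^\top$ over the pairs $j\neq l$. Each term has $\|\cdot\|_1$-norm at most $D^2/2$, and a fraction $2/k$ of the pairs contain $i$. So $\|S-S_{-i}\|_1\leq2\eps^2h^2$ and $\|\hat\Sigma-S\|_1\leq\eps^2h^2$. With $\kappa=\eps^{-2}\|S-M\|_\circ+3h^2+11\theta$, we obtain
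\begin{equation}\label{eq:kappa}
|\kappa_i-\kappa|\leq2h^2,\qquad\kappa_i-\eps^{-2}\|\hat\Sigma-M\|_\circ\geq11\theta .
\end{equation}

\medskip\noindent{\bf Positivity.}
Clearly $p_1>0$. Fix $(u,v)$, and write $f=f_u$, $w=v-u\sqrt k\,\bar X$ and $\omega_i=e^{-(\kappa_i-\kappa)u}$. Then $v-u\sqrt k\,\bar X_{-i}=w+uz_i$. Differentiating $g_i$ gives $e^{\kappa u}p(u,v)=T_1+T_2$, where
\begin{align*}
T_1&=\frac1k\sum_i\omega_i\big[\kappa_if+u(M-\hat\Sigma):\nabla^2f\big](w+uz_i),\\
T_2&=\frac1k\sum_i\omega_i\big[u\hat\Sigma:\nabla^2f-kz_i\cdot\nabla f\big](w+uz_i).
\end{align*}
By \eqref{eq:der}--\eqref{eq:kappa} and $h\leq1/4$,
\[
T_1\geq11\theta e^{-2h^2-h}f(w)\geq7.5\,\theta f(w).
\]
In $T_2$, each bracket is at most $(kh^2+kh)e^hf(w)$ in absolute value, and $|\omega_i-1|\leq3h^2$. Replacing every $\omega_i$ by $1$ therefore changes $T_2$ by at most $3(1+h)e^h\theta f(w)$. Taylor's formula, \eqref{eq:der}, \eqref{eq:shift} and $\sum_iz_i=0$ give
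\begin{align*}
\Big|\frac1k\sum_iu\hat\Sigma:\nabla^2f(w+uz_i)-u\hat\Sigma:\nabla^2f(w)\Big|&\leq e^h\theta f(w),\\
\Big|\sum_iz_i\cdot\nabla f(w+uz_i)-u\hat\Sigma:\nabla^2f(w)\Big|&\leq\tfrac12e^h\theta f(w).
\end{align*}
Hence $|T_2|\leq(4.5+3h)e^h\theta f(w)\leq7\theta f(w)$, and so $p>0$.

\medskip\noindent{\bf Total mass and exactness.}
Fix $\mu,z\in\R^d$. Since $g_i(0,\cdot)=f_0$,
\[
g_i(1,z+\sqrt k\mu)=f_0(z)+\int_0^1\big[(\partial_u+\sqrt k\,\mu\cdot\nabla_v)g_i\big](u,z+u\sqrt k\mu)\,du .
\]
Averaging over $i$ and using the definition of $p$, we get
\begin{multline}\label{eq:identity}
p_1(z+\sqrt k\mu)+\int_0^1p(u,z+u\sqrt k\mu)\,du\\
=f_0(z)-\frac1{\sqrt k}\sum_{i=1}^k(X_i-\mu)\cdot\int_0^1\nabla_vg_i(u,z+u\sqrt k\mu)\,du .
\end{multline}
By \eqref{eq:der}, the gradients are bounded and are integrable in $(u,z)$. Their integrals over $z$ vanish. Integrating \eqref{eq:identity} over $z$ therefore shows that the measure has mass one for every dataset.

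The left side of \eqref{eq:identity} is then the density of $V-A\mu$ given the data. Now let $\mu$ be the common mean. The function $g_i$ does not depend on $X_i$, so each term of the sum has expectation zero. This proves (i).

\medskip\noindent{\bf The coupling.}
By \eqref{eq:shift} and \eqref{eq:kappa}, $p_1(v)\geq e^{-\kappa-2h^2-h}f_1(v-\sqrt k\,\bar X)$. We may thus output $(1,\sqrt k\,\bar X+\eps\zeta)$ with probability $e^{-\kappa-2h^2-h}$, and otherwise draw from the normalized remainder of the measure. Since $5h^2+h\leq3h$, this proves (ii).
\end{proof}

The proof of Proposition~\ref{prop:main} uses two standard estimates. For the first, let $Q_l$ be the empirical law of $l$ independent draws from any law $Q$ on $\BF$, and define
\begin{gather*}
\mathbb G_l(t)=\sqrt l\int F(t)\,d(Q_l-Q),\qquad R_l=\sup_{s,t}\Big|\int F(s)F(t)\,d(Q_l-Q)\Big|,\\
W_l(\delta)=\sup\big\{|\mathbb G_l(s)-\mathbb G_l(t)|:\rho_Q(s,t)<4\delta\big\}.
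\end{gather*}
Expanding the square shows that $|\rho_{Q_l}^2-\rho_Q^2|\leq4R_l$.

\begin{lemma}\label{lem:ep}
Under (E) there is a constant $C_1$ such that, for all $Q$, $y>0$, $l^{-1/4}\leq\delta\leq1$ and $0<x\leq l\delta^2$,
\begin{gather*}
\E\|\mathbb G_l\|\leq C_1,\qquad\Pr\big(R_l>C_1l^{-1/2}+y\big)\leq e^{-ly^2/2},\\
\E W_l(\delta)\leq C_1J(\delta),\qquad\Pr\big(W_l(\delta)>C_1(J(\delta)+\delta\sqrt x)\big)\leq e^{-x}.
\end{gather*}
\end{lemma}

\begin{proof}
Consider a pointwise measurable class of functions bounded by $1$, with second moments at most $\sigma^2\leq1$ and uniform entropy integral $J'$. Let $\Xi$ be the supremum of the absolute value of its normalized empirical process. By \cite[Theorem~2.1]{vw11}, or \cite[Theorem~2.14.1]{vw96} when $\sigma=1$, and by Talagrand's inequality in the form of \cite{bousquet},
\[
\E\Xi\leq CJ'(\sigma)\Big(1+\frac{J'(\sigma)}{\sigma^2\sqrt l}\Big),\qquad
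\Pr\Big(\Xi>C\Big(\E\Xi+\sigma\sqrt x+\frac x{\sqrt l}\Big)\Big)\leq e^{-x}.
\]
For every $\eta>0$, the classes $\{F(s)F(t)\}$ and $\{(F(s)-F(t))/2\}$ are covered by $N(\eta)^2$ balls of radius $2\eta$. Their entropy integrals are therefore at most $CJ$. Taking $\sigma=1$ bounds $\E\|\mathbb G_l\|$ and $\sqrt l\,\E R_l$, and the bounded differences inequality gives the tail of $R_l$. Taking $\sigma=\min(2\delta,1)$ and using $J(2\delta)\leq2J(\delta)$ gives the two bounds on $W_l(\delta)$.
\end{proof}

\begin{lemma}\label{lem:cov}
Fix a grid. Let $S$ be the unbiased sample covariance of $l\geq2$ independent copies of $X(F)$, where $F$ has any law on $\BF$, and let $\Sigma=\E S$. Then $\E\|S-\Sigma\|_\circ\leq CD\Gamma/\sqrt l$.
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_l$ be the centered copies, so that $\|\xi_i\|_1\leq D$, and put $S_0=l^{-1}\sum_i\xi_i\xi_i^\top$. Then $S=\frac l{l-1}(S_0-\bar\xi\bar\xi^\top)$, which gives
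\[
\|S-S_0\|_1\leq\frac{D^2}{l-1}+2D\|\bar\xi\|_1,\qquad\text{where }\ \E\|\bar\xi\|_1\leq\frac{\Gamma}{\sqrt l}.
\]
Let $e_i$ be independent random signs. The square is $2D$-Lipschitz on $[-D,D]$. Symmetrization and the contraction principle \cite[Theorem~4.12]{ledoux} therefore give
\[
\E\sup_{y\in[-1,1]^d}|y^\top(S_0-\Sigma)y|\leq8D\,\E\Big\|\frac1l\sum_ie_i\xi_i\Big\|_1\leq\frac{8D\Gamma}{\sqrt l}.
\]
Finally, $\sum_j\E|(S_0-\Sigma)_{jj}|\leq\sum_j(\E\xi_{1j}^4/l)^{1/2}\leq D\Gamma/\sqrt l$. Adding these bounds and using $D\leq\Gamma$ proves the claim.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:main}]
Write $\osc(g)=\sup_t|g(t)-g(\pi t)|$.

\medskip\noindent{\bf Coverage on the grid.}
Condition on the first two blocks. Let $H$ be the distribution function of $\Phi(\eps\zeta+G)$. The density $f_0$ is positive, and $\Phi\geq0$ is a maximum of finitely many nonzero linear functionals. So $H$ is continuous, $H(0)=0$, and $H$ is strictly increasing on $[0,\infty)$. By Proposition~\ref{prop:pivot}(i), the vector $Z=V-AX(\bar F)$ has density $f_0$. Hence the event
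\[
\mathcal C=\{\Phi(Z)\leq r\}
\]
has probability exactly $1-\alpha$. On the grid we have $Z[t]=A(Y(t)-\bar F(t))$.

\medskip\noindent{\bf Exact coverage.}
Under (L), $\mathcal C$ is the event that the band covers $\bar F$ on $\T_0$. Since $|\bar F(t)-\bar F(\pi t)|\leq L\|t-\pi t\|_1$, this is also the event that it covers $\bar F$ on $\T$.

Under (M), $\mathcal C$ is the event that the band covers $\bar F$ on $\T_0$ and that $\bar F(t_j-)\leq Y(t_j-)+r/A$ for all $j\geq1$. By monotonicity of $\bar F$, this implies coverage on $\T$. The converse follows by letting $t\uparrow t_j$. This proves (c).

\medskip\noindent{\bf Coverage under (E) and (V).}
Since $N(\delta)$ is finite for every $\delta>0$, we have $\delta_n\to0$. By minimality, either $\delta_n<2n^{-1/12}$ or $N(\delta_n/2)>n^{1/20}$. In the second case, $\frac12\delta_n\sqrt{(\log n)/20}\leq J(\delta_n)$. Thus $\delta_n\sqrt{\log n}\to0$, and so
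\begin{equation}\label{eq:xn}
x_n/\log n\to\infty,\qquad\sqrt n\,\tau\to0 .
\end{equation}
Under (V), the same dichotomy gives $\delta_n\leq Cn^{-c}$. Then $x_n$ grows at least like a power of $n$, while $J(\delta_n)$ and $\sqrt n\,\tau$ decay at least like a power of $n$.

We have $\delta_n^2\geq n^{-1/6}$, $m\delta_n^4\geq cn^{1/3}$ and $x_n\leq n^{1/12}\sqrt{\log n}$. By Lemma~\ref{lem:ep}, for large $n$ the first block satisfies $R_m\leq\delta_n^2$ except with probability $e^{-m\delta_n^4/8}\leq e^{-x_n}$. In that case
\begin{equation}\label{eq:res}
\sup_t\rho_P(t,\pi t)\leq3\delta_n .
\end{equation}
Applying Lemma~\ref{lem:ep} to the third block, we find that $\osc(\tilde F-\bar F)\leq\tau$ outside an event of probability at most $2e^{-x_n}$.

For $t\notin\T_0$, the center of the band minus $\bar F(t)$ equals
\[
Z[\pi t]/A+(\tilde F-\bar F)(t)-(\tilde F-\bar F)(\pi t).
\]
So $\mathcal C$ and $\osc(\tilde F-\bar F)\leq\tau$ together imply coverage. Conversely, coverage implies $\mathcal C$. Therefore
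\[
1-\alpha-2e^{-x_n}\leq\operatorname{cov}_n(P)\leq1-\alpha ,
\]
for inner and outer probability alike. With \eqref{eq:xn} and the remark after it, this proves (a) and (b).

\medskip\noindent{\bf Resolution of the other grids.}
It remains to prove \eqref{eq:equiv}, so let $n$ be large. Under (L) and (M), put $\delta_n=n^{-2/9}$. Under (L), the bound \eqref{eq:res} always holds.

Under (M), let $s_l=\min\{t:\bar F(t)\geq4l\gamma\}$. Consider the integers $l$ for which $s_l$ and $s_{l+1}$ exist and exceed $t_0$. There are at most $1/\gamma$ of them, and each satisfies $\bar F(s_{l+1})-\bar F(s_l-)\geq4\gamma$. Increments of summaries lie in $[0,2]$. By Chernoff's bound, $\hat F_m(s_{l+1})-\hat F_m(s_l-)>\gamma$ for all these $l$, except with probability $\gamma^{-1}e^{-cm\gamma}\to0$.

If $\bar F(t_j-)-\bar F(t_{j-1})>8\gamma$, then $(t_{j-1},t_j)$ contains one of the intervals $[s_l,s_{l+1}]$, which would contradict \eqref{eq:cell}. So, with probability tending to one, all these increments of $\bar F$ are at most $8\gamma$. Then $\rho_P(t,\pi t)^2\leq16\gamma$, which gives \eqref{eq:res}. Chernoff's bound for the third block also gives
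\begin{equation}\label{eq:inc}
\max_j\big(\tilde F(t_j-)-\tilde F(t_{j-1})\big)\leq16\gamma
\end{equation}
with probability tending to one.

\medskip\noindent{\bf Early stopping is rare.}
For all three grids, $\eps=\Gamma^{1/3}n^{-1/9}\leq1$ for large $n$, and $\log d\leq C\log n$. Put
\[
\eta_n=D\eps\log n+D^2n^{-1/6}+J(\delta_n)^{1/2}.
\]
Up to logarithms, $D\eps$ is $n^{-1/9}$, $n^{-1/90}$ and $n^{-2/45}$ for the grids under (L), (M) and (E), respectively. Thus $\eta_n\to0$. In cases (b) and (c) it decays at least like a power of $n$, and under (L) it is $O(n^{-c})$ for every $c<1/9$.

Let $S$ be the sample covariance of the third block. Given the first block, Lemma~\ref{lem:cov} applies to both $S$ and $M$. Hence
\begin{equation}\label{eq:stop}
\eps^{-2}\,\E\|S-M\|_\circ\leq C\eps^{-2}D\Gamma n^{-1/3}=CD\eps,\qquad h\leq\theta\leq CD^2n^{-1/6}.
\end{equation}
By Proposition~\ref{prop:pivot}(ii), with probability tending to one, $A=\sqrt k$ and $Y(t)=\tilde F(t)+\eps\zeta[t]/\sqrt k$ on the grid. Also $\Pr(\|\zeta\|_\infty>\log(2dn))\leq1/n$. So, with probability tending to one,
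\begin{equation}\label{eq:env}
\Big\|\tilde U-\tilde F-\frac r{\sqrt k}\Big\|+\Big\|\tilde L-\tilde F+\frac r{\sqrt k}\Big\|\leq C\Big(\frac{\eta_n}{\sqrt n}+\sigma_n\Big).
\end{equation}
Here $\sigma_n=1/n$ under (L), $\sigma_n=\gamma$ under (M) by \eqref{eq:inc}, and $\sigma_n=\tau$ under (E) or (V).

\medskip\noindent{\bf Comparison with the bootstrap law.}
Condition on the whole sample, with empirical law $P_n$, and write $\E^*$ for the conditional expectation. Let $B^*=\sqrt n(\hat F^*-\hat F)$, and let $H^*$ be the conditional distribution function of $\|B^*\|$.

With probability tending to one, \eqref{eq:res} holds and $R_n\leq\delta_n^2$. Then $\rho_{P_n}(t,\pi t)<4\delta_n$ for all $t$, and Lemma~\ref{lem:ep} with $Q=P_n$ gives
\begin{equation}\label{eq:boot}
\E^*\osc(B^*)\leq C_1J(\delta_n),\qquad\E^*\|B^*\|\leq C_1 .
\end{equation}

Let $\Sigma_n$ be the covariance of $X(F)$ under $P_n$, and let $S^*$ be the sample covariance of the bootstrap sample. The matrix $\Sigma_n$ is the average of $\frac12(X(F_i)-X(F_j))(X(F_i)-X(F_j))^\top$ over all $n^2$ pairs, and $S$ is the average over $k(k-1)$ of them. So $\|\Sigma_n-S\|_1\leq CD^2n^{-1/3}$. Lemma~\ref{lem:cov} and \eqref{eq:stop} now give $\eps^{-2}\E^*\|S^*-M\|_\circ=O_P(D\eps)$.

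Apply Proposition~\ref{prop:pivot} to the $n$ bootstrap vectors, whose mean is $X(\hat F)$, with the same $M$ and $\eps$. It yields a vector $Z^*$ with density $f_0$ that equals $X(B^*)+\eps\zeta$, except with conditional probability $O_P(\eta_n)$. For each of our grids,
\[
\|B^*\|-\osc(B^*)\leq\Phi(X(B^*))\leq\|B^*\|,\qquad|\Phi(z+z')-\Phi(z)|\leq D\|z'\|_\infty .
\]
Use the tail bound for $\zeta$, and Markov's inequality for $\osc(B^*)$ at the level $J(\delta_n)^{1/2}$. They give a data-dependent $b=O_P(\eta_n)$ such that $\big|\Phi(Z^*)-\|B^*\|\big|\leq b$, except with conditional probability at most $b$. Therefore
\begin{equation}\label{eq:levy}
H(x-b)-b\leq H^*(x)\leq H(x+b)+b\qquad\text{for all }x .
\end{equation}

\medskip\noindent{\bf Comparison of the quantiles.}
We may assume that $b\leq\min\{\alpha/8,(1-\alpha)/2\}$. By \eqref{eq:levy},
\begin{equation}\label{eq:quant}
H^{-1}(1-\alpha-b)-b\leq\sqrt n\,\hat t_{1-\alpha}\leq H^{-1}(1-\alpha+b)+b .
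\end{equation}
By \eqref{eq:boot}, \eqref{eq:levy} and Markov's inequality, $H^{-1}(1-\alpha/4)\leq8C_1/\alpha+1$.

Marginals and convolutions of log-concave functions are log-concave \cite{prekopa}. So $f_0$ is log-concave, and since $\Phi$ is convex, so is $H$. Thus $y\mapsto H^{-1}(e^y)$ is nonnegative, increasing and convex on $(-\infty,0)$. For $y\leq\log(1-\alpha/2)$, its slope is at most
\[
\frac{H^{-1}(1-\alpha/4)}{\log(1-\alpha/4)-\log(1-\alpha/2)}\leq C .
\]
Hence $H^{-1}$ is $C$-Lipschitz on $[(1-\alpha)/2,\,1-\alpha/2]$. Since $r=H^{-1}(1-\alpha)$, \eqref{eq:quant} gives
\[
r=O_P(1),\qquad|\sqrt n\,\hat t_{1-\alpha}-r|=O_P(\eta_n).
\]

Finally, $\hat F-\tilde F$ is $2m/n$ times the difference between the mean of the first two blocks and $\tilde F$. By Lemma~\ref{lem:ep}, $\|\hat F-\tilde F\|=O_P(n^{-2/3})$. Also $k^{-1/2}-n^{-1/2}=O(n^{-5/6})$. Together with \eqref{eq:env}, these bounds show that the left side of \eqref{eq:equiv} is $O_P(n^{-1/2}\eta_n+\sigma_n)$. This gives \eqref{eq:equiv} and the stated rates.
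\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor}]
All the listed summaries are uniformly bounded. The tents in (i) are $1$-Lipschitz. The kernel bumps in (ii) have a common Lipschitz constant, because their heights are bounded. Pointwise order statistics and convex combinations preserve a Lipschitz constant, so (L) holds in both cases. Finitely many layers can be placed on disjoint translates of $\T$, where they form one bounded Lipschitz function. In (iii), the two first partial derivatives and the mixed second derivative are uniformly bounded, so (L) holds with $q=2$. In (iv), condition (M) holds. Proposition~\ref{prop:main} now applies.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:lower}]
In this proof the constants may also depend on the sequence of bands. Take distinct $\phi_0,\phi_1\in\BF$. Let $P_s$ give mass $s$ to $\phi_1$ and mass $1-s$ to $\phi_0$. The band depends only on the number $j$ of copies of $\phi_1$ in the sample. Let $I_j$ be the set of $s\in\R$ for which it contains $\phi_0+s(\phi_1-\phi_0)$. This is a closed interval, possibly empty. The coverage under $P_s$ is
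\[
\chi(s)=\sum_{j=0}^n\beta_j(s)\,\mathbf 1\{s\in I_j\},\qquad\beta_j(s)=\binom njs^j(1-s)^{n-j}.
\]

We may assume that $\chi(1/2)\geq(1-\alpha)/2$, since otherwise the error is at least $(1-\alpha)/2$. By the width assumption and Chebyshev's inequality, there is then a $j$ with
\[
1/2\in I_j,\qquad|I_j|\leq C/\sqrt n,\qquad|j-n/2|\leq C\sqrt n .
\]
Let $s^*$ be the right endpoint of $I_j$. Stirling's formula gives $\beta_j(s^*)\geq c/\sqrt n$ for large $n$. A closed interval that misses $s^*$ also misses a neighborhood of $s^*$. Hence
\[
\limsup_{s\downarrow s^*}\chi(s)\leq\chi(s^*)-c/\sqrt n ,
\]
and so $\sup_s|\chi(s)-(1-\alpha)|\geq c/(2\sqrt n)$.
\end{proof}

\end{document}
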